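# Model Selection without Validation: One Criterion Attains the Semi-Supervised Bayes Risk for Every Cluster Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised classification when the dimension is proportional to the sample size. The classes are separated along one hidden direction, their distributions along it are arbitrary and unknown, and the other directions carry standard Gaussian noise. We introduce a criterion that scores a linear classifier from its training scores alone: a Wasserstein envelope of their negentropy, minus an explicit logarithmic penalty. It uses no validation set and remains defined when there are no labels. We prove that maximizing it, with a penalty inflated by a factor tending to one, attains the Bayes risk of a learner who knows the class distributions. This holds at every sample ratio outside a countable set. The same optimization estimates the accuracy of its output, the distribution of the test scores and the log marginal likelihood. The proof combines an exponential-scale refinement of Gordon's escape theorem with a transport argument that forces near-maximizers to coincide.

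## 1. Introduction

The low density separation (LDS) assumption asks the decision boundary to avoid dense regions of the data (Chapelle and Zien, 2005). To turn it into an algorithm, one must choose a loss for the labeled points, a loss for the unlabeled points and their relative weight. Cross-validation is a poor guide to these choices, because it consumes the labels that are missing in the first place.

Feofanov, Tiomoko and Virmaux (2023) addressed this difficulty for QLDS, an objective in which both losses are quadratic. They predict its error by random matrix theory and select its two weights by minimizing the prediction. Two restrictions remain. The prediction needs labeled estimates of the class means. Moreover, a quadratic margin only measures variance, so it can miss a gap between clusters.

This suggests a more general question. *Can the training sample select the whole objective, including the shape of both losses, as well as an oracle that knows the distribution?* The obstacle is overfitting. When $d$ is proportional to $n$, even pure noise has visibly non-Gaussian projections (Bickel, Kur and Nadler, 2018).

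We answer the question positively for data with one informative direction. The contributions are as follows.

1. We give a penalty that accounts for the overfitting of all directions and all losses at once. The maximum of the penalized training objective equals the log marginal likelihood of the unknown model up to $o(d)$ (Theorem 4.3).
2. We show that the resulting procedure attains the Bayes overlap and the Bayes risk, and estimates both (Theorems 4.4 and 4.5).
3. We show that the criterion selects among arbitrary trained classifiers, however many there are and however they were obtained (Corollary 4.6).

Section 2 reviews earlier work and Section 3 defines the criterion. Section 4 states the results, Section 5 gives two examples and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

**LDS in semi-supervised learning.** Transductive SVMs (Joachims, 1999) and entropy minimization (Grandvalet and Bengio, 2004) fix their losses in advance. Mai and Couillet (2021) and Feofanov et al. (2023) analyze quadratic objectives in high dimension. Lelarge and Miolane (2019) compute the Bayes risk for two spherical Gaussians. Our Bayes risk extends their formula, and its proof uses the replica formula of Barbier et al. (2019).

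**Optimal losses.** For a *known* model, a loss matching the Bayes performance was derived by the replica method by Kinouchi and Caticha (1996), Van den Broeck and Reimann (1996) and Buhot and Gordon (1998). The last two treat our hidden-direction model without labels. Buhot and Gordon note that their conclusions assume the replica-symmetric solution to be the global minimum. The loss that our criterion learns is theirs, and Lemma B.2 is a form of their stability identity. Aubin et al. (2020) construct the corresponding loss for supervised generalized linear models.

Related results on Thouless–Anderson–Palmer free energies also assume a known model (Fan, Mei and Montanari, 2021; Qiu and Sen, 2023; Liu and Yu, 2026). Zhong, Su and Fan (2022) learn denoisers from the data within message passing, starting from an informative principal component. We need no informative starting point.

**Large dimensional analysis of non-convex objectives.** Vilucchio et al. (2025) combine Gordon's inequality with message passing to analyze a fixed non-convex loss under a stability condition. Montanari and Saeed (2026) study the landscape of such losses. Variational formulas for the spherical perceptron with a fixed potential are given by OpenAI (2026) and Chen and Mourrat (2026). These works evaluate a given objective, whereas we select the objective from the data.

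**Projection pursuit.** Negentropy is a classical projection index (Huber, 1985). Montanari and Zhou (2022) show that one-dimensional projections of pure noise lie asymptotically within Wasserstein distance $\sqrt{d/n}$ of the Gaussian law. This is the small-$\beta$ limit of Theorem 4.3(i).

## 3. Framework

**Notations.** We write $\gamma$ for the standard Gaussian law, $W$ for the 2-Wasserstein distance and $|\cdot|$ for the Euclidean norm. A law is identified with its density. The letters $G,G',g$ denote independent standard Gaussian scalars or vectors, and $w$ always denotes a unit vector.

**Semi-supervised setting.** Let $(T_i,Y_i,S_i)_{i\le n}$ be i.i.d. copies of $(T,Y,S)$. Here $T\in\mathbb R$ is the informative coordinate, $Y\in\{-1,1\}$ is the class and $S$ is the observed annotation. The annotation takes finitely many values $s$, with probabilities $\pi_s>0$. In the *standard model*, $S=Y$ with probability $\eta$ and $S=0$ otherwise, independently of $(T,Y)$.

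We observe the $S_i$ and the matrix $X\in\mathbb R^{n\times d}$ with rows
$$x_i=T_i\theta+(I_d-\theta\theta^\top)g_i .$$
The direction $\theta$ is uniform on the unit sphere and independent of the other variables. Both $\theta$ and the law of $(T,Y,S)$ are unknown.

Let $\mathbb P$ be the law of the observations. Let $\mathbb Q$ be the law under which $X$ is standard Gaussian and independent of the $S_i$, and put $\Lambda=d\mathbb P/d\mathbb Q$.

**The criterion.** For $\beta\ge0$ and a law $\mu$ on $\mathbb R$ with finite variance, define
$$M_\beta(\mu)=\min_\nu\Big\{\mathrm{KL}(\nu\|\gamma)+\frac\beta2W^2(\mu,\nu)\Big\}.\tag{1}$$
The minimizer is unique. It is one step of the scheme of Jordan, Kinderlehrer and Otto (1998).

Let $n_s$ be the number of points with $S_i=s$, and let $\mu_{w,s}$ be the empirical law of their scores $w^\top x_i$. The criterion is
$$\boxed{\;J(w,\beta)=\sum_s\frac{n_s}{d}\,M_\beta(\mu_{w,s})-\frac12\log(1+\beta).\;}\tag{2}$$
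Write $J_{\max}$ for its maximum over $w$ and $\beta\in[0,\log d]$. For a small $\varepsilon>0$, take
$$(\hat w,\hat\beta)\in\operatorname*{arg\,max}_{w,\ 0\le\beta\le\log d}\Big\{J(w,\beta)-\frac\varepsilon2\log(1+\beta)\Big\},\tag{3}$$
and let $\hat\nu_s$ attain $M_{\hat\beta}(\mu_{\hat w,s})$. Inflating a complexity penalty by $1+\varepsilon$ is familiar from minimum description length (Barron and Cover, 1991).

**Link to QLDS.** Take continuous functions $f_s$ with $\int e^{f_s}d\gamma=1$, and set $h_s(x)=\inf_z\{f_s(z)+\frac\beta2(x-z)^2\}$. Since $\mathrm{KL}(\nu\|\gamma)\ge\int f_s\,d\nu$,
$$J(w,\beta)\ge\frac1d\sum_{i=1}^nh_{S_i}(w^\top x_i)-\frac12\log(1+\beta).\tag{4}$$
By Kantorovich duality, $J$ is the supremum of the right-hand side over $f$, although we only use the inequality. Thus (3) minimizes the training loss jointly over the classifier and over the normalized losses $-h_s$.

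If the $e^{f_s}\gamma$ are Gaussian, the $h_s$ are quadratic. Two narrow Gaussians with opposite means for $s=\pm1$, and a wide centered one for $s=0$, give a least-squares term and a quadratic margin. This is QLDS, with a norm constraint in place of the ridge penalty.

## 4. Theoretical Analysis and Its Application

### 4.1 Assumptions

For $q\in[0,1]$ let $Z_q=\sqrt q\,T+\sqrt{1-q}\,G$. This is the score of a fresh point under a classifier with $w^\top\theta=\sqrt q$. Define
$$D(q)=\sum_s\pi_s\,\mathrm{KL}\big(\mathrm{Law}(Z_q\mid S=s)\,\|\,\gamma\big).$$

**Assumption 4.1.** $D(1)<\infty$, and $n/d\to\alpha\in(0,\infty)$.

This allows skewed or multimodal classes and hard margins. It implies that $\mathbb ET^2<\infty$ and that $D(q)\le D(1)$. Set
$$\Phi(q)=\alpha D(q)+\tfrac12\big(q+\log(1-q)\big),\qquad\Phi_\star=\max_{0\le q<1}\Phi(q).$$

**Assumption 4.2.** $\Phi$ has a unique maximizer $q_\star$.

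For each law, this excludes at most countably many $\alpha$. Indeed, $\Phi_\star$ is convex in $\alpha$. Wherever it is differentiable, all maximizers have the same value of $D(q)$, hence of the strictly decreasing function $q+\log(1-q)$.

We put $\beta_\star=q_\star/(1-q_\star)$ and $p_s=\mathrm{Law}(Z_{q_\star}\mid S=s)$.

### 4.2 Main results

**Theorem 4.3 (value of the criterion).** *Under Assumption 4.1:*

(i) *For every fixed $a$, $\ \mathbb Q(J_{\max}\ge a)\le e^{-da+o(d)}$.*

(ii) *Under $\mathbb P$, both $J_{\max}$ and $d^{-1}\log\Lambda$ converge to $\Phi_\star$ in probability, and $d^{-1}\mathbb E\log\Lambda\to\Phi_\star$.*

So the criterion finds no structure in noise. On structured data it collects as much evidence as the likelihood ratio of the true model.

For a quantity $A$ depending on $n$ and $\varepsilon$, write $A\rightsquigarrow a$ if
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P(|A-a|>\delta)=0\quad\text{for every }\delta>0.$$

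**Theorem 4.4 (optimality without knowledge of the law).** *Let Assumptions 4.1 and 4.2 hold.*

(i) *Every estimator $\tilde w$, even one that knows the law of $(T,Y,S)$, satisfies $(\tilde w^\top\theta)^2\le q_\star+o_{\mathbb P}(1)$.*

(ii) *Suppose $q_\star>0$. Since (3) is even in $w$, orient $\hat w$ so that $\hat w^\top\theta\ge0$. Then*
$$\hat w^\top\theta\rightsquigarrow\sqrt{q_\star},\qquad\frac{\hat\beta}{1+\hat\beta}\rightsquigarrow q_\star,\qquad\mathrm{KL}(\hat\nu_s\|p_s)\rightsquigarrow0\ \text{ for every }s.$$

The annotation may be constant, so no labels are needed. The parameter $\hat\beta$ reveals the unobserved accuracy of $\hat w$. The transport step in (1) converts the biased training scores into the law of the test scores. When $q_\star=0$, part (i) says that the direction cannot be learned.

Let $R_\star=\min_c\mathbb P(c(Z_{q_\star})\ne Y)$ be the Bayes error of the scalar problem.

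**Theorem 4.5 (Bayes risk).** *Consider the standard model with $\eta<1$, under Assumptions 4.1 and 4.2 with $q_\star>0$.*

(i) *Every classifier has expected error at least $R_\star-o(1)$, both on a fresh point and on the unlabeled training points. This remains true if it knows the law and receives $o(n)$ additional labeled points.*

(ii) *If $\eta>0$, both errors of Algorithm 1, and its error estimate $\hat R$, satisfy $\rightsquigarrow R_\star$.*

(iii) *If $\eta=0$ and $k\to\infty$ additional labeled points are given, apply the histogram rule with bin width $k^{-1/3}$ to their scores $\hat w^\top x$. Its error on a fresh point satisfies $\rightsquigarrow R_\star$, however slowly $k$ grows.*

### 4.3 Application to hyperparameter selection

**Algorithm 1.**

1. Compute $(\hat w,\hat\beta)$ by (3), and the densities $\hat\nu_{-1},\hat\nu_0,\hat\nu_1$ by (1).
2. Set $\hat c(z)=\operatorname{sign}\big(n_1\hat\nu_1(z)-n_{-1}\hat\nu_{-1}(z)\big)$.
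3. For a fresh point $x$, predict $\hat c(\hat w^\top x)$.
4. For an unlabeled training point, draw $z_i$ given $\hat w^\top x_i$ from the monotone coupling of $\mu_{\hat w,0}$ and $\hat\nu_0$. Predict $\hat c(z_i)$.
5. Report $\hat R=(n_1+n_{-1})^{-1}\int\min(n_1\hat\nu_1,n_{-1}\hat\nu_{-1})$.

The predictions do not depend on the sign of $\hat w$. In practice one would restrict step 1 to classifiers that have already been trained, for instance with various losses, weights and initializations.

**Corollary 4.6.** *Under the assumptions of Theorem 4.4(ii), an estimator $\tilde w$ satisfies $|\tilde w^\top\theta|\to\sqrt{q_\star}$ in probability if and only if $J(\tilde w,\beta_\star)\to\Phi_\star$ in probability. Theorems 4.4 and 4.5 remain true when (3) is restricted to any compact, data-dependent set of unit vectors containing one such estimator.*

**Complexity.** Evaluating $J(w,\beta)$ takes a matrix-vector product, a sort, and a convex problem in a quantile function for each $s$. No retraining is needed. We do not claim that maximization over the whole sphere is possible in polynomial time.

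## 5. Illustrations

**Two spherical Gaussians.** Let $T=aY+G'$ with balanced classes, $a>0$ and $\eta>0$. Up to a sign and an additive constant, $\Phi$ is the potential of Lelarge and Miolane (2019), who prove that its optimizer is unique.

Put $b=a\sqrt{q_\star}$. The functions $f_s=\log(dp_s/d\gamma)$ equal $\pm bz$ and $\log\cosh(bz)$, up to constants. With $\beta=\beta_\star$, maximizing the right-hand side of (4) means solving
$$\max_{w,\ y\in[-1,1]^n}\ b\sum_iy_i\,w^\top x_i+\sum_{i:S_i=0}\Big[\mathrm{Ent}(y_i)-\frac{a^2(1-q_\star)}2y_i^2\Big].$$
Here $y_i=Y_i$ on labeled points, and $\mathrm{Ent}(y)$ is the entropy of a random sign with mean $y$. The objective associated with the limit of $(\hat\nu,\hat\beta)$ is therefore soft pseudo-labeling, with an explicit correction against overconfidence.

**Clusters that variance cannot see.** Let $T=\sqrt{1-\sigma^2}\,Y+\sigma G'$ with balanced classes and no labels. The data have identity covariance, so the expected quadratic margin is the same in every direction.

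The entropy of a two-component mixture exceeds that of its components by at most $\log2$. Hence $D(1-\sigma^2)\ge\frac12\log\frac1{8\sigma^2}$, and
$$\Phi_\star\ge\frac{\alpha-1}2\log\frac1{\sigma^2}-\frac\alpha2\log8 .$$
Also $\Phi(q)\le\frac\alpha2\log\frac1{1-q}$. For every $\alpha>1$, the maximizers of $\Phi$ therefore tend to $1$ as $\sigma\to0$. Under Assumption 4.2, the same criterion recovers narrow clusters almost perfectly from $\alpha d$ unlabeled points.

## 6. Concluding Remarks

For data with one informative direction, the training sample determines an optimal semi-supervised objective, and ignorance of the class distributions costs nothing asymptotically. The results assume that the background is Gaussian with known covariance, and they take $\varepsilon\downarrow0$ after $n\to\infty$. Whether $\varepsilon=0$ is allowed is left open, as are several informative directions and an unknown background covariance.

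## Appendix A. An Escape Inequality at Exponential Scale

The penalty in (2) comes from the following refinement of the escape theorem of Gordon (1988).

**Theorem A.1.** *Let $X\in\mathbb R^{n\times d}$ and $G\in\mathbb R^n$ be standard Gaussian. There is an absolute constant $C$ such that, for every nonempty closed $A\subset\mathbb R^n$ and every $\beta\ge1/d$,*
$$\Pr(\exists w:\ Xw\in A)\le e^{C(1+\beta)\sqrt d}\,(1+\beta)^{d/2}\ \mathbb E\,e^{-\beta\operatorname{dist}(G,A)^2/2}.$$

A subspace of codimension $d-1$ shows that the exponential rate $(1+\beta)^{d/2}$ is sharp.

*Proof.* By monotone convergence we may take $A$ compact. We turn Gordon's comparison into a linear differential inequality and test it against an explicit function.

**Step 1: a differential inequality.** For $t\in[0,1]$ and $v\in\mathbb R^d$, set
$$\rho_t(v)=\min_{w,\ x\in A}\Big\{\big|\sqrt t\,Xw+\sqrt{1-t}\,G-x\big|-v^\top w\Big\},\qquad H_t(v,r)=\Pr(\rho_t(v)<r).$$
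Note that $H_t(v,r)=0$ when $r\le-|v|$.

Gordon's theorem (1985; 1988) says the following. For continuous $c$ and unit vectors $u\in\mathbb R^n$, the variable
$$\min_{w,x}\max_u\{u^\top Xw+g+c(w,x,u)\}$$
stochastically dominates $\min_{w,x}\max_u\{u^\top G+w^\top G'+c(w,x,u)\}$.

In $\rho_{t+\delta}$, write the norm as a maximum over $u$ and split $\sqrt{t+\delta}\,X=\sqrt t\,X_1+\sqrt\delta\,X_2$. Applying the theorem to $X_2$, conditionally on the rest, gives
$$\mathbb E\,H_{t+\delta}(v,r+\sqrt\delta\,g)\le\mathbb E\,H_t(v+\sqrt\delta\,G',r).$$
Integrate against a smooth, compactly supported $\psi_t(v,r)\ge0$, and move both convolutions onto $\psi_t$. Expand to first order in $\delta$ and sum over a partition of $[0,1]$. Since $H_t$ is weakly continuous in $t$,
$$\int H_1\psi_1-\int H_0\psi_0\le\int_0^1\!\!\int H_t\,\mathcal L\psi_t\ dt,\qquad\mathcal L=\partial_t+\tfrac12\Delta_v-\tfrac12\partial_r^2.\tag{5}$$

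**Step 2: a Hamilton–Jacobi equation.** Put $k=d+3$. For $R>0$ and $r>-R$, define
$$B(\kappa)=\min_{\chi>0}\Big\{\frac{\kappa^2\chi}2+\frac{R^2}{2\chi}+\frac k2\log\Big(1+\frac t\chi\Big)\Big\},\qquad U(t,R,r)=\max_{\kappa>0}\Big\{\kappa r+B(\kappa)-\frac{\kappa^2}{2\beta}\Big\}.$$
The minimizer $\chi$ is the unique solution of
$$\kappa^2=\frac{R^2}{\chi^2}+\frac{kt}{\chi(\chi+t)},\tag{6}$$
and it decreases with $\kappa$. Hence $B'(\kappa)=\kappa\chi=\big(R^2+kt\chi/(\chi+t)\big)^{1/2}$ is nonincreasing and at least $R$. The maximizer $\kappa$ is the unique solution of $r+B'(\kappa)=\kappa/\beta$.

By the implicit function theorem $U$ is smooth, with
$$U_r=\kappa,\qquad U_R=\frac R\chi\in(0,\kappa],\qquad U_t=\frac k{2(\chi+t)},\qquad U_{rr}=\frac1{1/\beta-B''}\le\beta.$$
Equation (6) now reads
$$U_t=\tfrac12U_R^2-\tfrac12U_r^2+\frac k{2R}U_R.\tag{7}$$
We need three more facts.

- The expression defining $B$ is jointly convex in $(R,\chi)$, so $U_{RR}\ge0$.
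- Since $B\ge\kappa R$, we have $U\ge\beta(r+R)^2/2$.
- Since $B$ is concave and nonnegative, $B\ge\kappa B'$. Therefore $U_r^2\le2\beta U$.

**Step 3: the test function.** Let $\lambda=d^{-1/4}$, $R=(\lambda^2+|v|^2)^{1/2}$ and
$$\psi_t(v,r)=c_d\,R^{-(d+1)}e^{-U(t,R,r)}.$$
Here $c_dR^{-(d+1)}$ is the density of the Cauchy vector $\lambda G'/|g|$. Put $\sigma=1-\lambda^2/R^2$, so that $|\nabla R|^2=\sigma$ and $\Delta R=(d-\sigma)/R$. Then
$$\frac{\Delta_v\psi}\psi=\sigma(U_R^2-U_{RR})+\big((2d+3)\sigma-d\big)\frac{U_R}R+\frac{d+1}{R^2}\Big(3-\frac{k\lambda^2}{R^2}\Big)\le U_R^2+\frac kRU_R+\frac9{4\lambda^2}.$$
Together with (7) and $U_{rr}\le\beta$, this gives $\mathcal L\psi\le(\frac98\sqrt d+\frac\beta2)\psi$.

We may use $\psi$ in (5). It is smooth near the set $\{r\ge-|v|\}$, which contains the support of $H_t$. On that set, $\psi+|\nabla\psi|$ is at most a constant times $R^{-(d+1)}e^{-U/2}$, which is integrable uniformly in $t$. A smooth cutoff at radius $K$ therefore creates an error $O(1/K)$.

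Inequality (5) holds on every subinterval $[0,t]$, so Grönwall's lemma gives
$$\int H_1\psi_1\le e^{9\sqrt d/8+\beta/2}\int H_0\psi_0.$$

**Step 4: the endpoints.** Since $\rho_0(v)=\operatorname{dist}(G,A)-|v|$,
$$\int H_0\psi_0\le\mathbb E\int_{\operatorname{dist}(G,A)}^\infty e^{-\beta y^2/2}dy\le\sqrt{\frac\pi{2\beta}}\ \mathbb E\,e^{-\beta\operatorname{dist}(G,A)^2/2}.$$
For $r>0$, we have $H_1(v,r)+H_1(-v,r)\ge\Pr(\exists w:Xw\in A)$.

The ball $|v|\le\lambda\sqrt d$ has Cauchy probability bounded below by an absolute constant, and $R^2\le2\sqrt d$ on it. Choosing $\chi=1/\beta$ in the definition of $B$ gives, on this ball,
$$U(1,R,0)\le\beta\sqrt d+\tfrac k2\log(1+\beta).$$
The function $\sqrt U$ is $\sqrt{\beta/2}$-Lipschitz in $r$. Hence $U(1,R,r)\le\frac d2\log(1+\beta)+C\beta\sqrt d$ for $r\in[0,1]$. Restricting $\int H_1\psi_1$ to these $(v,r)$ completes the proof. ∎

## Appendix B. Value of the Criterion

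The function $\sqrt{M_\beta}$ is $\sqrt{\beta/2}$-Lipschitz for $W$, and $M_\beta\le M_{\beta'}\le(\beta'/\beta)M_\beta$ for $0<\beta\le\beta'$. We use this continuity freely. We also use $\|X\|_{\rm op}=O_{\mathbb P}(\sqrt n)$, which follows from $\mathbb ET^2<\infty$.

### B.1 Proof of Theorem 4.3(i)

Assume $a>0$ and condition on the $S_i$. Rounding $\beta$ up to a positive multiple of $1/d$ decreases $J$ by at most $1/(2d)$. By a union bound it suffices to treat one such $\beta\le1+\log d$.

For $x\in\mathbb R^n$, let $\mu_{x,s}$ be the empirical law of $(x_i)_{S_i=s}$. Put
$$b=da-\tfrac12+\tfrac d2\log(1+\beta),\qquad A=\Big\{x:\ \sum_sn_sM_\beta(\mu_{x,s})\ge b\Big\}.$$

Partition $\mathbb R$ into intervals of length $\delta=n^{-1/4}$. Let $\nu_s$ give each interval the same mass as $\mu_{G,s}$ and be proportional to $\gamma$ inside it. Then $W(\nu_s,\mu_{G,s})\le\delta$. Set $K(G)=\sum_sn_s\mathrm{KL}(\nu_s\|\gamma)$. For $x\in A$,
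$$b\le K(G)+\tfrac\beta2\big(|x-G|+\delta\sqrt n\big)^2\le K(G)+(1+\delta)\tfrac\beta2|x-G|^2+\beta\delta n.$$
Hence $\frac\beta2\operatorname{dist}(G,A)^2\ge b-K(G)-o(d)$.

By the method of types, each array of interval counts has probability at most $e^{-K}$. On the event $\|G\|_\infty\le\sqrt n\log n$ there are at most $(n+1)^{O(n^{3/4}\log n)}=e^{o(d)}$ arrays. The complementary event has probability at most $2ne^{-n\log^2n/2}\le e^{-b}$. Therefore
$$\mathbb E\,e^{-\beta\operatorname{dist}(G,A)^2/2}\le e^{-b+o(d)},$$
and Theorem A.1 gives the claim. ∎

### B.2 An upper bound on the likelihood ratio

**Lemma B.1.** *Under Assumption 4.1, $\mathbb E\log\Lambda\le d\Phi_\star+o(d)$ and $\log\Lambda\le d\Phi_\star+o_{\mathbb P}(d)$. Consequently, if $\mathbb Q(E_n)\le e^{-d(\Phi_\star+\delta)}$ for some fixed $\delta>0$, then $\mathbb P(E_n)\to0$.*

We use Theorem 1 of Barbier et al. (2019), in the following special case with a Gaussian prior. Let $\vartheta\sim\mathcal N(0,I_d/d)$, let $x_1,\dots,x_N$ be standard Gaussian, and let $N/d\to\alpha'$. Draw $O_j$ from $\vartheta^\top x_j$ through a channel with finitely many outputs and continuous transition probabilities. Let $\nu_O$ be the output law for a standard Gaussian input. Then
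$$\frac1d\mathrm{KL}\Big(\mathrm{Law}\big((x_j,O_j)_{j\le N}\big)\,\Big\|\,(\gamma^{\otimes d}\otimes\nu_O)^{\otimes N}\Big)\to\sup_{q<1}\Big\{\alpha'I(G;O_q)+\tfrac12\big(q+\log(1-q)\big)\Big\},\tag{8}$$
where $O_q$ is the output for the input $\sqrt q\,G+\sqrt{1-q}\,G'$.

*Proof.* Let $L(\cdot,s)$ be the density of $T$ given $S=s$ with respect to $\gamma$. Then $\Lambda=\int\prod_iL(\theta^\top x_i,S_i)\,d\theta$.

**Truncation.** Fix $\delta>0$. There are a constant $K$ and continuous densities $L'(\cdot,s)$ with values in $[1/K,K]$ such that, for the measure $\gamma\otimes\pi$,
$$\mathrm{KL}(L\|L')\le\delta,\qquad\|L-L'\|_1\log K\le\delta.$$
To construct them, clip $L$ to $[2/K,K/2]$, normalize, and apply the Ornstein–Uhlenbeck semigroup for a short time. Clipping costs $o(1/\log K)$ in $L^1$ and $o(1)$ in relative entropy, because $\int L\log L<\infty$.

Denote by $\Lambda',D',\mathbb E'$ the objects associated with $L'$. Convexity of $x\log x$ and the $L^1$ contraction of the semigroup give $D'(q)\le D(q)+\delta$ for all $q$.

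Data processing gives $\mathbb E\log(\Lambda/\Lambda')\le n\delta$. Since $\mathbb E(\Lambda'/\Lambda)\le1$, it follows that
$$\mathbb E\big(\log\Lambda-\log\Lambda'\big)_+\le n\delta+1.\tag{9}$$

Changing one sample changes $\log\Lambda'$ by at most $2\log K$. The samples are independent given $\theta$, and the conditional law of $\Lambda'$ does not depend on $\theta$. The Efron–Stein inequality and a maximal coupling give
$$\operatorname{Var}(\log\Lambda')=O(n),\qquad\mathbb E\log\Lambda'\le\mathbb E'\log\Lambda'+n\delta.\tag{10}$$

**Rejection sampling.** Fix $p<1/(2K)$ and $N=\lceil(1+\delta)n/p\rceil$. On input $t$, let the channel output $s$ with probability $p\pi_sL'(t,s)$, and reject otherwise. Given the output $s$, the variable $G$ in (8) has the conditional law of $Z_q$ under $L'$. Given rejection, it has density $1+O(pK)$ with respect to $\gamma$. Hence
$$I(G;O_q)=pD'(q)+O(p^2K^2).$$

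Evaluate $\Lambda'$ on the first $n$ accepted samples, and use the value $1$ if there are fewer. This statistic has mean one under the reference law in (8). Its expected logarithm is therefore at most the relative entropy in (8).

Since $|\vartheta|\to1$, at least $n$ samples are accepted with probability tending to one. Given $\vartheta$, they are i.i.d., and their law is within $o(1)$ in total variation of the $L'$ model with direction $\vartheta/|\vartheta|$. By the coupling used in (10), the expected logarithm is $\mathbb E'\log\Lambda'+o(n)$.

Letting $p\to0$ in (8) gives $\limsup d^{-1}\mathbb E'\log\Lambda'\le\Phi_\star+O(\delta)$. Combine this with (9) and (10), and let $\delta\to0$.

The last assertion follows from
$$\mathbb P(E_n)\le\mathbb P\big(\Lambda>e^{d(\Phi_\star+\delta/2)}\big)+e^{d(\Phi_\star+\delta/2)}\,\mathbb Q(E_n).\qquad∎$$

### B.3 Scalar identities

In this subsection and the next, $q>0$ is any maximizer of $\Phi$. Put $V=1-q$, $\beta=q/V$, $Z=Z_q$ and $p_s=\mathrm{Law}(Z\mid S=s)$. Define
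$$\varphi_s(z)=\frac{\mathbb E[T\mid Z=z,S=s]}{\sqrt q},\qquad F=\frac{\varphi_S(Z)-Z}{\sqrt V},\qquad\mathsf v=\operatorname{Var}(T\mid Z,S).$$
Differentiation gives $\varphi_S'(Z)=\mathsf v/V>0$. We regard $F$ as a function of $G$ and $\xi=(T,Y,S)$, so that $\partial_GF=\mathsf v/V-1$.

**Lemma B.2.** *We have $\alpha\mathbb EF^2=1$ and $\alpha\mathbb E(\partial_GF)^2\le1$. Moreover, $F$ is not of the form $a(\xi)G$.*

*Proof.* Let $I(\beta)=I(T;\sqrt\beta\,T+G\mid S)$. For $\beta>0$, $I'=\frac12\mathbb E\mathsf v$ and $I''=-\frac12\mathbb E\mathsf v^2$ (Guo et al., 2011). Also
$$D(q)=\tfrac12\big(q\,\mathbb ET^2-q-\log V\big)-I(q/V).$$
Since $T-\sqrt qZ=VT-\sqrt{qV}\,G$, orthogonality gives $qV\,\mathbb EF^2=V^2\mathbb ET^2+qV-\mathbb E\mathsf v$. Differentiating $\Phi$ twice,
$$2\Phi'(q)=\frac qV\big(\alpha\mathbb EF^2-1\big),\qquad2\Phi''(q)=\frac{\alpha\mathbb E(\mathsf v/V-1)^2-1}{V^2}.$$
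The first two claims follow from $\Phi'(q)=0$ and $\Phi''(q)\le0$.

Suppose $F=a(\xi)G$. Then $\varphi_s(z)-z$ is affine in $z$ and vanishes at $z=\sqrt q\,T$ almost surely. As $T$ has a density given $S$, this forces $F=0$, a contradiction. ∎

Let $\mu_s^\circ$ be the law of $\varphi_s(Z)$ given $S=s$.

**Lemma B.3.** *We have $\alpha\sum_s\pi_sM_\beta(\mu_s^\circ)-\frac12\log(1+\beta)=\Phi_\star$. For every $\nu$,*
$$\mathrm{KL}(\nu\|\gamma)+\tfrac\beta2W^2(\mu^\circ_s,\nu)\ge M_\beta(\mu^\circ_s)+\mathrm{KL}(\nu\|p_s).\tag{11}$$

*Proof.* The function $f_s=\log(dp_s/d\gamma)$ has at most quadratic growth, and Tweedie's formula gives $f_s'(z)=\beta(\varphi_s(z)-z)$. So $z\mapsto f_s(z)+\frac\beta2(x-z)^2$ has derivative $\beta(\varphi_s(z)-x)$ and is minimized at $z=\varphi_s^{-1}(x)$.

Write $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu\|p_s)+\int f_s\,d\nu$ and integrate over an optimal coupling. The left-hand side of (11) is then at least
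$$\mathrm{KL}(\nu\|p_s)+\mathrm{KL}(p_s\|\gamma)+\tfrac{\beta V}2\,\mathbb E[F^2\mid S=s],$$
with equality at $\nu=p_s$. This proves (11). By Lemma B.2 it also gives $\alpha\sum_s\pi_sM_\beta(\mu^\circ_s)=\alpha D(q)+q/2$. Finally, $1+\beta=1/V$. ∎

### B.4 A direction that attains the value

**Lemma B.4.** *There are random unit vectors $w^\circ$, allowed to depend on the hidden variables, such that $\theta^\top w^\circ=\sqrt q$ and the empirical law of $(x_i^\top w^\circ,\xi_i)$ converges to the law of $(\varphi_S(Z),\xi)$, for $W$ and in probability. In particular, $J(w^\circ,\beta)\to\Phi_\star$.*

*Proof.* We use the iteration of Bolthausen (2014), as Montanari and Zhou (2022) do for projections of noise. Let $\Gamma\in\mathbb R^{n\times(d-1)}$ be the restriction of $X$ to $\theta^\perp$. It is standard Gaussian and independent of the $\xi_i$.

Let $\tilde F$ be a smooth Lipschitz approximation of $F$ in $L^2$, with $\alpha\mathbb E\tilde F^2=1$. Start from a fixed unit vector $v^0$ and $b^0=\Gamma v^0$, and iterate
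$$v^{j+1}=\tfrac\alpha n\Gamma^\top\tilde F(b^j,\xi)-\alpha\mathbb E[\partial_G\tilde F]\,v^j,\qquad b^{j+1}=\Gamma v^{j+1}-\tilde F(b^j,\xi).$$
State evolution (Bayati and Montanari, 2011; Berthier et al., 2020) gives the following for each fixed $j\ge1$. First, $|v^j|\to1$. Second, the empirical law of $(b^{j-1}_i,b^j_i,\xi_i)$ converges for $W$ to the law of $(G,G_{c_j},\xi)$. Here $(G,G_c)$ is a standard Gaussian pair with correlation $c$, independent of $\xi$, and
$$c_1=0,\qquad c_{j+1}=\alpha\,\mathbb E\big[\tilde F(G,\xi)\tilde F(G_{c_j},\xi)\big].$$

With $F$ in place of $\tilde F$, the Hermite expansion writes this map as $c\mapsto\sum_la_lc^l$ with $a_l\ge0$. Lemma B.2 says that $\sum a_l=1$, $\sum la_l\le1$ and $a_1\ne1$. The map is thus the generating function of a branching process that dies out, and its iterates from $0$ tend to $1$.

For fixed $j$, the number $c_j$ is continuous in $\tilde F\in L^2$. We can therefore make both $1-c_j$ and $\|\tilde F-F\|_2$ arbitrarily small.

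The coordinates of $\Gamma v^j$ have the limit law of $G_{c_j}+\tilde F(G,\xi)$, which is then close to $G+F$ in $L^2$. Let $j\to\infty$ and $\tilde F\to F$ slowly with $n$, and take $w^\circ=\sqrt q\,\theta+\sqrt V\,v^j/|v^j|$. Its scores converge in law to $Z+\sqrt VF=\varphi_S(Z)$. The last claim follows from Lemma B.3. ∎

### B.5 Proof of Theorem 4.3(ii)

Part (i) and Lemma B.1 give $J_{\max}\le\Phi_\star+o_{\mathbb P}(1)$. The reverse inequality follows from Lemma B.4 if $\Phi_\star>0$, and from $J(w,0)=0$ otherwise.

The event $E=\{J_{\max}\ge\Phi_\star-\delta\}$ therefore has $\mathbb P(E)\to1$ and $\mathbb Q(E)\le e^{-d(\Phi_\star-\delta)+o(d)}$. It follows that
$$\mathbb P\big(E,\ \Lambda\le e^{d(\Phi_\star-2\delta)}\big)\to0,\qquad\mathbb E\log\Lambda\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.$$
These are the lower bounds matching Lemma B.1. ∎

## Appendix C. Maximizers of the Criterion

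Let Assumptions 4.1 and 4.2 hold with $q_\star>0$, and let $w^\circ$ be given by Lemma B.4.

**Proposition C.1.** *Let $(w,\beta)$ be random, with $\beta\le\beta_\star+o_{\mathbb P}(1)$ and $J(w,\beta)\ge\Phi_\star-o_{\mathbb P}(1)$. Then $|w^\top w^\circ|\to1$ and $\beta\to\beta_\star$ in probability.*

The idea is to add a little noise to the data. This lowers $J_{\max}$, so the scores of every near-maximizer must move. Under an optimal coupling, the data matrix moves only enough to displace the scores of one direction.

*Proof.* Put $u(\beta)=\beta/\sqrt{1+\beta}$, an increasing function, and $u_\star=u(\beta_\star)$. Then $u_\star^2=q_\star^2/(1-q_\star)$.

**Step 1: sensitivity of the criterion.** Let $X'$ be another matrix, with criterion $J'$, and let $r=|(X'-X)w|/\sqrt d$. For $h>0$ and $y\ge0$,
$$\beta(y+r)^2\le(\beta+h)y^2+\frac{\beta(\beta+h)}hr^2.$$
Use the minimizers for $(X',\beta+h)$ as candidates for $(X,\beta)$. The triangle inequality for $W$ and Minkowski's inequality give
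$$J'(w,\beta+h)\ge J(w,\beta)-\frac{\beta(\beta+h)}{2h}r^2-\frac h{2(1+\beta)}.$$
Choosing $h=r\beta\sqrt{1+\beta}$ yields
$$J'(w,\beta+h)\ge J(w,\beta)-r\,u(\beta)-\tfrac12\beta r^2.\tag{12}$$
This is trivially true when $r\beta=0$.

**Step 2: adding noise.** Run the Ornstein–Uhlenbeck semigroup on $X$ for a time $t$. The result follows the model of Section 3 with $T$ replaced by $Z_{e^{-2t}}$, so $D(q)$ becomes $D(e^{-2t}q)$. Let $\Phi_\star(t)$ be the new maximal value.

The maximizers tend to $q_\star$ as $t\to0$, and $2\alpha D'(q_\star)=q_\star/(1-q_\star)$, where the prime now denotes a derivative. Hence
$$\Phi_\star-\Phi_\star(t)=t\,u_\star^2+o(t).\tag{13}$$

Along the semigroup, the Wasserstein speed is at most the square root of the relative Fisher information, and the latter integrates to the drop in relative entropy (Otto and Villani, 2000; Ambrosio et al., 2008, Chapter 11). By Cauchy–Schwarz, for any initial law $P_0$ of finite relative entropy,
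$$W^2(P_0,P_t)\le t\,\big[\mathrm{KL}(P_0\|\gamma^{\otimes nd})-\mathrm{KL}(P_t\|\gamma^{\otimes nd})\big].$$

Apply this to the law of $X$ given the $S_i$, with $\theta$ integrated out. We obtain a coupling of $X$ with a matrix $X'$ from the noisy model. Put $\Delta=(X'-X)/\sqrt d$. Theorem 4.3(ii), applied to both models, and (13) give
$$\limsup_n\mathbb E\|\Delta\|_F^2\le t^2u_\star^2+o(t^2).\tag{14}$$

**Step 3: every near-maximizer moves.** Fix $\delta>0$. We claim that for all small $t$, with probability tending to one,
$$|\Delta w|\ge\frac{t\,u_\star^2}{u(\beta)+\delta}.\tag{15}$$
This is clear if $r=|\Delta w|>\sqrt t$. Otherwise $\beta+h$ is bounded in (12), and Theorem 4.3(ii) bounds the left-hand side of (12) by $\Phi_\star(t)+o_{\mathbb P}(1)$. Thus
$$r\,\big(u(\beta)+\beta\sqrt t/2\big)\ge tu_\star^2-o(t)-o_{\mathbb P}(1),$$
which gives (15). The same bound holds for $(w^\circ,\beta_\star)$.

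**Step 4: only one direction can move.** The largest eigenvalue of $ww^\top+w^\circ w^{\circ\top}$ is $1+|w^\top w^\circ|$. Therefore
$$|\Delta w|^2+|\Delta w^\circ|^2\le\big(1+|w^\top w^\circ|\big)\|\Delta\|_F^2.$$
Combine this with (14) and (15), and let $t\to0$:
$$\limsup_n\mathbb E\left[\frac1{1+|w^\top w^\circ|}\left(\frac{u_\star^2}{(u(\beta)+\delta)^2}+\frac{u_\star^2}{(u_\star+\delta)^2}\right)\right]\le1.$$
Here $u(\beta)\le u_\star+o_{\mathbb P}(1)$, $|w^\top w^\circ|\le1$, and $\delta$ is arbitrary. This forces $u(\beta)\to u_\star$ and $|w^\top w^\circ|\to1$ in probability. ∎

**Proof of Theorem 4.4(ii).** Compare $(\hat w,\hat\beta)$ with $(w^\circ,\beta_\star)$ in (3), and use $J_{\max}\to\Phi_\star$. For fixed $\varepsilon$, this gives
$$\hat\beta\le\beta_\star+o_{\mathbb P}(1),\qquad J(\hat w,\hat\beta)\ge\Phi_\star-\tfrac\varepsilon2\log(1+\beta_\star)-o_{\mathbb P}(1).$$
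If a statement $A\rightsquigarrow a$ fails, it fails along some sequence $\varepsilon_j\downarrow0$ with $n_j$ growing as fast as we wish. It therefore suffices to prove convergence in probability along sequences satisfying the hypotheses of Proposition C.1. We use the same reduction in Appendix D.

Along such a sequence, $\hat\beta\to\beta_\star$ and, after orientation, $|\hat w-w^\circ|\to0$. This proves the first two claims.

It also gives $W(\mu_{\hat w,s},\mu_s^\circ)\to0$, hence $M_{\hat\beta}(\mu_{\hat w,s})\to M_{\beta_\star}(\mu^\circ_s)$. Since $\beta_\star>0$, the distance $W(\mu_{\hat w,s},\hat\nu_s)$ stays bounded. The left-hand side of (11) at $\nu=\hat\nu_s$ therefore tends to $M_{\beta_\star}(\mu^\circ_s)$, and $\mathrm{KL}(\hat\nu_s\|p_s)\to0$. ∎

## Appendix D. Bayes Optimality

### D.1 No estimator has a larger overlap

The next lemma implies Theorem 4.4(i).

**Lemma D.1.** *Let Assumptions 4.1 and 4.2 hold. Let $\Xi$ be side information, arbitrarily dependent on the hidden variables, taking at most $e^{o(d)}$ values. If $\Pi$ is an orthogonal projection of rank two determined by the observations and $\Xi$, then $|\Pi\theta|^2\le q_\star+o_{\mathbb P}(1)$.*

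*Proof.* Fix $\delta>0$ and a small $\lambda>0$. Add $k=\lfloor\lambda d\rfloor$ independent points $\theta+g_j$, and let $v$ be their sum divided by $\sqrt k$. Let $E$ be the event that $J_{\max}\ge\Phi_\star-\lambda^2$ on the original sample, and that $|\Pi v|^2\ge k(q_\star+\delta)$ for some value of $\Xi$.

Under the null law, each $|\Pi v|^2$ is $\chi^2_2$ given the original sample. Theorem 4.3(i) and a union bound give
$$\mathbb Q(E)\le\exp\big\{-d\,[\Phi_\star-\lambda^2+\lambda(q_\star+\delta)/2]+o(d)\big\}.$$

Now introduce a new annotation, of probability $\lambda/(\alpha+\lambda)$, under which $T\sim\mathcal N(1,1)$. With probability tending to one, an i.i.d. sample of size $\lceil(1+\lambda^2)(n+k)\rceil$ from this model contains $n$ ordinary points and $k$ new ones. Its potential is
$$(1+\lambda^2)\big(\alpha D(q)+\lambda q/2\big)+\tfrac12\big(q+\log(1-q)\big).$$
By Assumption 4.2, the maximum of this potential is $\Phi_\star+\lambda q_\star/2+o(\lambda)$. For small $\lambda$, Lemma B.1 therefore gives $\mathbb P(E)\to0$.

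Under $\mathbb P$, the first condition in $E$ holds with probability tending to one, and $|\Pi v|^2/k=|\Pi\theta|^2+o_{\mathbb P}(1)$. The claim follows. ∎

### D.2 The posterior

Let $q_\star>0$. Take $\hat w$ with $\varepsilon\to0$ slowly, and orient it so that $\hat w^\top\theta\to\sqrt{q_\star}$. Let $\mathcal F$ be generated by the observations, $\Xi$ and this one orientation bit. Put $\zeta=\theta-\sqrt{q_\star}\,\hat w$.

For an $\mathcal F$-measurable unit vector $e$, apply Lemma D.1 to a plane containing $\hat w$ and $e$. This gives
$$(e^\top\zeta)^2\le|\Pi\zeta|^2=|\Pi\theta|^2-2\sqrt{q_\star}\,\hat w^\top\theta+q_\star\le o_{\mathbb P}(1).\tag{16}$$
Choose for $e$ a top eigenvector of $C=\mathbb E[\zeta\zeta^\top\mid\mathcal F]$. Then $\mathbb E\|C\|_{\rm op}\to0$.

For two independent posterior draws, $\mathbb E(\zeta_1^\top\zeta_2)^2=\mathbb E\operatorname{tr}C^2\le4\,\mathbb E\|C\|_{\rm op}$. Hence, in probability,
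$$\theta_1^\top\theta_2\to q_\star,\qquad\hat w^\top\theta_1\to\sqrt{q_\star}.\tag{17}$$

### D.3 Proof of Theorem 4.5

**(i)** Include the features of the additional points in the sample, which leaves $\alpha$ unchanged, and put their labels in $\Xi$.

Let $L_y$ be the density of $\mathbb P(T\in\cdot\,,Y=y)$ with respect to $\gamma$. Let $\bar L_y$ be the corresponding density for $Z_{q_\star}$. Given $\mathcal F$, a fresh pair $(x,y)$ has density $\mathbb E[L_y(\theta^\top x)\mid\mathcal F]$ with respect to $\gamma^{\otimes d}$.

Suppose first that $L_y$ is bounded, with Hermite coefficients $c_l$. The expected squared $L^2$ distance between this density and $\bar L_y(\hat w^\top x)$ is
$$\sum_lc_l^2\ \mathbb E\big[(\theta_1^\top\theta_2)^l-2q_\star^{l/2}(\hat w^\top\theta_1)^l+q_\star^l\big].$$
It tends to zero by (17). Both densities are obtained from $L_y$ by $L^1$ contractions, so truncation gives $L^1$ convergence for general $L_y$. The Bayes error given $\mathcal F$ therefore tends to $\int\min_y\bar L_y\,d\gamma=R_\star$.

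An unlabeled training point is a fresh point relative to the other $n-1$ samples. The transductive bound follows.

**(ii)** By Pinsker's inequality, $\hat\nu_s\to p_s$ in $L^1$. The law of $(\hat w^\top x,Y)$ for a fresh point converges in total variation to that of $(Z_{q_\star},Y)$. These facts give the claims for the test error and for $\hat R$.

For the transductive error, let $i$ be a uniformly chosen unlabeled index. By Lemma B.4 and Proposition C.1, $(\hat w^\top x_i,Y_i)$ converges in law to $(\varphi_0(Z_{q_\star}),Y)$. Limits of monotone couplings are monotone, and $\varphi_0$ is strictly increasing. Hence $(z_i,Y_i)$ converges in law to $(Z_{q_\star},Y)$.

The function $\bar L_1-\bar L_{-1}$ is analytic. If it vanishes identically, $Y$ is a fair coin independent of $T$ and the claim is trivial. Otherwise its sign $c_\star$ is continuous off a discrete set, so the error of $c_\star(z_i)$ tends to $R_\star$. Finally, $z_i$ has law $\hat\nu_0$, and $L^1$ convergence gives $\hat\nu_0(\hat c\ne c_\star)\to0$.

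**(iii)** Given $\hat w$ and $\theta$, the $k$ labeled scores are i.i.d. copies of $(Z_q,Y)$ with $q=(\hat w^\top\theta)^2\to q_\star$. For $q$ near $q_\star$, their densities are uniformly Lipschitz and have bounded second moments. The histograms therefore converge in $L^1$ uniformly in $q$, and the error of the plug-in rule tends to $R_\star$. ∎

### D.4 Proof of Corollary 4.6

If $J(\tilde w,\beta_\star)\to\Phi_\star$, Proposition C.1 gives $|\tilde w^\top\theta|\to\sqrt{q_\star}$.

Conversely, (16) with $e=\tilde w$ gives $\tilde w^\top\theta=\sqrt{q_\star}\,\tilde w^\top\hat w+o_{\mathbb P}(1)$. An estimator with optimal overlap is thus within $o_{\mathbb P}(1)$ of $\pm\hat w$, and hence of $\pm w^\circ$. By continuity, $J(\tilde w,\beta_\star)\to\Phi_\star$.

Such an estimator can replace $w^\circ$ as the comparison point in the proof of Theorem 4.4(ii). The remaining arguments are unchanged. ∎
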